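# Strong convergence to common fixed points in separable $L^1$ spaces, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Halpern-type iteration with movable anchors and random weights is introduced. For every countable family of nonexpansive self-mappings of a separable $L^1$ space that has a common fixed point, it converges in norm to such a point almost surely. For each $\kappa>2$, a deterministic version converges to a common fixed point whose distance from the initial point is at most $\kappa$ times the least possible. For countable families on $L^1[0,1]$, no method guarantees a factor below $2$. In contrast, no Borel method converges on all solvable problems given by one nonexpansive mapping of $c_0$, or by two such mappings of a suitable, arbitrarily small renorming of $\ell^2$.

**Keywords:** accretive operator; common fixed point; Halpern iteration; $L^1$ space; supermartingale

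## 1 Introduction and preliminaries

A problem with several constraints often amounts to finding a point of $\Omega=\bigcap_iF(S_i)$, where $F(S_i)$ is the fixed point set of a nonexpansive mapping $S_i$. Sun [1] treated variational inclusions, an equilibrium problem and countably many fixed point constraints in a Hilbert space. Combining Halpern's anchor $u$ [2] with the $W$-mappings of Shimoji and Takahashi [3], Sun obtained norm convergence to the point of $\Omega$ nearest to $u$. See [4] for a recent development.

The standard Banach space versions rely on smoothness and, for families, on strict convexity [3, 5]. The theorems of Ishikawa [6] and Suzuki [7] hold in every Banach space, but they require compactness and commuting mappings. This leaves out general nonexpansive mappings of $L^1$, the space in which conservation laws and nonlinear diffusions are accretive [8, 9]. That space is neither reflexive, smooth nor strictly convex, and it lacks the fixed point property even for weakly compact convex sets [10]. Krengel and Lin [11] proved weak ergodic theorems there under additional order and $L^\infty$ assumptions, and showed that norm convergence can fail.

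One obstruction is already visible in $\ell^1_2$. The nonexpansive mappings $S_1(a,b)=(b,a)$ and $S_2(a,b)=(a+b,0)$ have the origin as their only common fixed point, and both preserve $a+b$. A scheme that starts from $u=(1,0)$ and uses only these mappings and scalar affine combinations never leaves the line $a+b=1$.

We show that the problem is nevertheless solvable.

- In a separable $L^1$ space, an explicit random iteration converges in norm almost surely for every countable nonexpansive family with $\Omega\ne\emptyset$. The domain may be the whole space, an order interval, or any closed pointwise convex set (Theorem 2.1).
- In the same setting, a deterministic method converges to a point of $\Omega$ that is nearest to $u$ up to any prescribed factor above $2$. For countable families on $L^1[0,1]$, factors below $2$ are impossible (Theorem 2.2).
- No Borel method works for all solvable problems on $c_0$, on certain almost Hilbertian spaces, or on a certain closed bounded convex subset of $\ell^1$ (Theorem 2.3).

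We know of no earlier norm convergence theorem that covers even one arbitrary nonexpansive self-mapping of $L^1[0,1]$ with a fixed point. We claim no rate in infinite dimensions, the number of stored vectors grows, and the factor exactly $2$ is left open.

The idea is to replace the descent given by strict convexity with the fluctuation of a fair game. It is modeled on Papadimitriou's random walk for 2-satisfiability [12]. Feder [13] connected 2-satisfiability with nonexpansive mappings of the discrete cube. Random coordinate updates and stochastic Fejér monotonicity in Hilbert spaces are studied in [14]. The example for the factor $2$ was suggested by the role of coordinate functions in vertex cover lower bounds [15]. For computability questions in uniformly convex spaces, see [16].

The rest of this section collects notation and lemmas. Section 2 proves the three theorems. Section 3 treats inclusions, obstacle problems and evaluation counts in finite dimensions.

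Throughout, $(\Theta,\Sigma,\mu)$ is a $\sigma$-finite measure space with $L^1(\mu)$ separable, and $(E,|\cdot|)$ is a separable uniformly convex real Banach space. We work in
$$X=L^1(\mu;E),\qquad \|x\|=\int|x|\,d\mu .$$
The main case is $E=\mathbb R$. Taking $\Theta$ to be one point includes separable Hilbert spaces.

A set $C\subset X$ is *pointwise convex* if $\alpha v+(1-\alpha)y\in C$ for all $v,y\in C$ and all measurable $\alpha:\Theta\to[0,1]$. Examples are $X$ and the sets $\{x:x(t)\in K(t)\text{ a.e.}\}$ with each $K(t)$ convex.

Recall that $S:C\to C$ is *quasi-nonexpansive* if $F(S)\neq\emptyset$ and
$$\|Sx-z\|\le\|x-z\|,\quad\forall x\in C,\ z\in F(S).$$
We call $S$ *closed* if $x_n\to x$ and $Sx_n\to x$ imply $Sx=x$; compare [17]. A nonexpansive mapping with a fixed point has both properties.

A *method* on a closed subset $C$ of a separable Banach space uses a seed $\omega$, uniformly distributed in $[0,1]$. At step $n$ it announces an output $\hat x_n$, chooses an index $i$ and a point $x\in C$, and receives $S_ix$. Outputs and choices are Borel functions of $\omega$ and the earlier answers. Memory and computation are unrestricted. The method is *deterministic* if it ignores $\omega$.

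Fix a sequence $(P_j,q_j)\in\Sigma\times E$ with the following property. For each $z\in X$ and $\eta>0$, there is a finite set $J$ such that $\{P_j\}_{j\in J}$ partitions $\Theta$ and
$$\sum_{j\in J}\int_{P_j}|z-q_j|\,d\mu\le\eta. \tag{1.1}$$
To obtain one, take a countable algebra that approximates every set of finite measure, and pair its members with the points of a countable dense subset of $E$ containing $0$. For $L^1[0,1)$, dyadic intervals paired with rational numbers suffice. For $v,y\in X$, put
$$\sigma_j(v,y)=1_{P_j}\operatorname{sgn}\big(|v-q_j|-|y-q_j|\big).$$
Fix also numbers $p_j>0$ with sum $1$. A *draw* is a random pair $(j,\zeta)$, where $j$ has law $\{p_j\}$ and $\zeta=\pm1$ is an independent fair sign.

Given $v,y,z\in X$ and a measurable $\sigma:\Theta\to[-1,1]$, write
$$h=|v-z|-|y-z|,\qquad g=\frac{|v-z|+|y-z|}{2}-\Big|\frac{v+y}{2}-z\Big|\ge0,$$
$$G(\sigma)=\int\Big(g-\frac12\sigma h\Big)\,d\mu. \tag{1.2}$$

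**Lemma 1.1** *Let $\{V_n\}$ be a nonnegative supermartingale with $V_1$ constant, and let $L>0$. Then*
$$\mathbb P\Big(\sup_nV_n>L\Big)\le\frac{V_1}{L},\qquad \mathbb E\sum_{n}1_{\{V_n\le L\}}(V_n-V_{n+1})_+^2\le2LV_1.$$

*Proof* The first estimate is the maximal inequality. Put $\psi(t)=t-t^2/(2L)$ for $0\le t\le L$, and $\psi(t)=L/2$ for $t>L$. This function is concave and nondecreasing, and for $s,t\ge0$,
$$\psi(s)\le\psi(t)+\psi'(t)(s-t)-\frac1{2L}1_{\{t\le L\}}(t-s)_+^2.$$
Take $t=V_n$ and $s=V_{n+1}$. The term containing $\psi'$ has nonpositive expectation. Summing over $n$ and using $0\le\psi(t)\le t$ gives the second estimate. □

**Lemma 1.2** *Let $0<a\le1/2$ and $\alpha=a(1+\sigma/2)$. Then*
$$\|\alpha v+(1-\alpha)y-z\|\le a\|v-z\|+(1-a)\|y-z\|-aG(\sigma).$$

*Proof* At each point of $\Theta$, the function
$$D(\lambda)=\lambda|v-z|+(1-\lambda)|y-z|-|\lambda v+(1-\lambda)y-z|$$
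is concave on $[0,1]$, vanishes at both ends, and equals $g$ at $1/2$. Hence $D(\lambda)\ge2\min\{\lambda,1-\lambda\}g$. Since $a/2\le\alpha\le1-a/2$, we have $D(\alpha)\ge ag$, that is,
$$|\alpha v+(1-\alpha)y-z|\le a|v-z|+(1-a)|y-z|+\frac a2\sigma h-ag.$$
Integration gives the assertion. □

**Lemma 1.3** *Let $(j,\zeta)$ be a draw and let $G=G(\zeta\sigma_j(v,y))$. Then $\mathbb EG\ge0$. Moreover, for $z\in X$ and $\delta,L>0$, there is $c=c(z,\delta,L)>0$ such that*
$$\|v-y\|\ge\delta,\quad\|v-z\|+\|y-z\|\le L\quad\Longrightarrow\quad\mathbb E\,G_+^2\ge c.$$

*Proof* Since $\zeta$ is fair, $\mathbb EG=\|g\|\ge0$.

For every $\eta>0$ there is $K$, depending only on $E$ and $\eta$, such that pointwise
$$|v-y|\le K(|h|+g)+\eta\big(|v-z|+|y-z|\big). \tag{1.3}$$
Otherwise, after translation and scaling, we would find $a_n,b_n\in E$ with $|a_n|+|b_n|=2$, $|a_n-b_n|>2\eta$, $|a_n|-|b_n|\to0$ and $|a_n+b_n|\to2$. This contradicts uniform convexity.

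Take $\eta=\delta/(2L)$ and put $b=\delta/(4K)$. Integrating (1.3) gives $\|h\|+\|g\|\ge2b$. Choose $J$ as in (1.1) with error at most $b/4$. This set does not depend on $v$ or $y$.

The function $h_l=|v-q_l|-|y-q_l|$ satisfies $|h-h_l|\le2|z-q_l|$. Therefore, on $P_l$,
$$\sigma_lh\ge|h_l|-|h-h_l|\ge|h|-4|z-q_l|.$$
It follows that
$$\|g\|+\sum_{l\in J}\Big|\int\sigma_lh\,d\mu\Big|\ge\|g\|+\|h\|-b\ge b.$$
Thus some $l\in J$ satisfies $\|g\|+|\int\sigma_lh\,d\mu|\ge b/|J|$. With probability at least $p_l/2$, this index is drawn with a sign for which $\zeta\int\sigma_lh\,d\mu\le0$. In that case $G\ge b/(2|J|)$. So we may take
$$c=\frac{b^2}{8|J|^2}\min_{l\in J}p_l.\qquad\square$$

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. With the product topology on their indicator functions, the trees form a compact metrizable space. Let $\mathrm{IF}$ be the set of trees that have an infinite branch.

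**Lemma 1.4** [18, Theorems 15.1 and 27.1]

(1) *If a continuous mapping between Polish spaces is injective on a Borel set, then the image of that set is Borel.*

(2) *The set $\mathrm{IF}$ is not Borel.*

## 2 Main results

The iteration keeps anchors $u^1,u^2,\dots$ with tolerances $\delta_1,\delta_2,\dots$. At each step, the current point is merged with the first anchor from which it has strayed. The merging weight is a random function on $\Theta$.

**Theorem 2.1** *Let $C$ be a nonempty closed pointwise convex subset of $X$. Let $S_i:C\to C$, $i\ge1$, be closed quasi-nonexpansive mappings with $\Omega:=\bigcap_iF(S_i)\neq\emptyset$. Given $u\in C$, put $x_1=u$ and $u_1^k=u$ for all $k\ge1$, and define*
$$\begin{cases}
y_n=S_{i_n}x_n,\\[2pt]
k_n=\min\big(\{k<n:\|y_n-u_n^k\|>\delta_k\}\cup\{n\}\big),\qquad v_n=u_n^{k_n},\\[2pt]
\alpha_n=\dfrac{w_{k_n}}{1+w_{k_n}}\Big(1+\dfrac{\zeta_n}{2}\sigma_{j_n}(v_n,y_n)\Big),\\[6pt]
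x_{n+1}=\alpha_nv_n+(1-\alpha_n)y_n,\\[2pt]
u_{n+1}^{k_n}=x_{n+1},\qquad u_{n+1}^k=u_n^k\quad(k\ne k_n).
\end{cases}\tag{2.1}$$
*Here $(j_n,\zeta_n)$ are independent draws, and the remaining sequences are fixed in advance so that*

(a) *every positive integer occurs infinitely often in $\{i_n\}$;*

(b) *$0<w_k\le1$ and $w:=\sum_kw_k<\infty$;*

(c) *$\delta_k>0$ and $\delta_k\to0$.*

*Then, almost surely, $\{x_n\}$ converges in norm to a point $\bar x\in\Omega$. Furthermore,*
$$\mathbb E\|\bar x-z\|\le(1+w)\|u-z\|\quad\forall z\in\Omega,\qquad\mathbb E\|\bar x-u\|\le(2+w)\operatorname{dist}(u,\Omega).$$

*Proof* Since $0<\alpha_n\le3/4$, all points in (2.1) lie in $C$. Let $\mathcal F_n$ be generated by the first $n-1$ draws. The quantities $x_n$, $y_n$, $k_n$ and $u_n^k$ are functions of these discrete variables, so they are $\mathcal F_n$-measurable.

First, we construct a supermartingale. Fix $z\in\Omega$ and set
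$$V_n=\|x_n-z\|+\sum_{k\ge1}w_k\|u_n^k-z\|.$$
The sum is finite because only finitely many anchors differ from $u$. Also $V_1=(1+w)\|u-z\|$.

Let $G_n$ be the quantity (1.2) for $v=v_n$, $y=y_n$ and $\sigma=\zeta_n\sigma_{j_n}(v_n,y_n)$. Write $k=k_n$. Lemma 1.2 with $a=w_k/(1+w_k)$ gives
$$(1+w_k)\|x_{n+1}-z\|\le w_k\|v_n-z\|+\|y_n-z\|-w_kG_n.$$
Both the current point and the $k$th anchor are replaced by $x_{n+1}$, and $\|y_n-z\|\le\|x_n-z\|$. Hence
$$V_{n+1}\le V_n-w_{k_n}G_n. \tag{2.2}$$
By Lemma 1.3, $\mathbb E(G_n\mid\mathcal F_n)\ge0$. Thus $\{V_n\}$ is a nonnegative supermartingale. In particular, $V^*:=\sup_nV_n$ is almost surely finite, and
$$\mathbb E\|x_n-z\|\le(1+w)\|u-z\|. \tag{2.3}$$

Next, we prove that $k_n\to\infty$ almost surely. Fix positive integers $k$ and $L$. For $n>k$, consider the event
$$B_n=\{k_n=k,\ V_n\le L\}\in\mathcal F_n.$$
On this event,
$$\|v_n-y_n\|>\delta_k,\qquad\|v_n-z\|+\|y_n-z\|\le L/w_k.$$
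With $c=c(z,\delta_k,L/w_k)$, Lemma 1.3 and (2.2) yield
$$\mathbb E\big((V_n-V_{n+1})_+^2\mid\mathcal F_n\big)\ge w_k^2c\quad\text{on }B_n.$$
Lemma 1.1 now gives
$$\sum_{n>k}\mathbb P(B_n)\le\frac{2LV_1}{w_k^2c}<\infty.$$
So, almost surely, only finitely many $B_n$ occur for each pair $(k,L)$. Taking $L\ge V^*$ shows that every value occurs only finitely often in $\{k_n\}$.

Now fix an outcome for which $V^*<\infty$ and $k_n\to\infty$. Given $k$, choose $N$ such that $k_n>k$ for all $n\ge N$. The $k$th anchor does not move from step $N$ on, and the definition of $k_n$ gives
$$\|y_n-u_N^k\|\le\delta_k,\quad\forall n\ge N.$$
By (c), $\{y_n\}$ is a Cauchy sequence. Let $\bar x\in C$ be its limit. Every anchor is one of the iterates, so $\|v_n-z\|\le V^*$. Consequently,
$$\|x_{n+1}-y_n\|\le\tfrac32w_{k_n}\|v_n-y_n\|\le3w_{k_n}V^*\to0,$$
and $x_n\to\bar x$.

Finally, fix $i$. Along the infinitely many $n$ with $i_n=i$, both $x_n$ and $S_ix_n=y_n$ tend to $\bar x$. Closedness gives $S_i\bar x=\bar x$, so $\bar x\in\Omega$. The two estimates follow from (2.3), Fatou's lemma and the triangle inequality. □

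The next theorem removes the randomness, with no claim of efficiency. It also shows how much of the nearest point property in [1] can be kept.

**Theorem 2.2**

(1) *Let $C$ be as in Theorem 2.1, $u\in C$ and $\kappa>2$. There is a deterministic method whose outputs, for every family as in Theorem 2.1, converge in norm to a point $\bar x\in\Omega$ with*
$$\|\bar x-u\|\le\kappa\operatorname{dist}(u,\Omega).$$

(2) *Let $C=L^1[0,1]$ and $u\equiv1$. Suppose that, for every sequence of nonexpansive self-mappings with $\Omega\neq\emptyset$, the outputs of a given method converge in norm almost surely to a point $\bar x\in\Omega$ with $\mathbb E\|\bar x-u\|\le\kappa\operatorname{dist}(u,\Omega)$. Then $\kappa\ge2$.*

*Proof* (1) Choose $\{w_k\}$ and $\theta>1$ with $\theta(2+w)\le\kappa$. The set $\Omega$ is closed because the mappings are closed. Put $\rho=\operatorname{dist}(u,\Omega)$.

For each $n$, fix a finite set of outcomes of the first $n-1$ draws with total probability at least $1-2^{-n}$. At stage $n$, run (2.1) for all these outcomes. Finitely many evaluations then determine $\nu_n$, the law of $x_n$ restricted to this event. The steps of (2.1) are Borel, as one sees by approximating $\operatorname{sgn}$ with continuous functions.

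By Theorem 2.1, $\nu_n$ converges weakly to a probability measure $\nu$ supported in $\Omega$. Put
$$m_n=\int\|x-u\|\,d\nu_n,\qquad m=\int\|x-u\|\,d\nu.$$
From (2.3) and weak convergence,
$$m_n\le(2+w)\rho,\qquad\liminf_nm_n\ge m\ge\rho.$$
Whenever $m_n=0$, output $u$. This settles the case $\rho=0$. Assume from now on that $\rho>0$, so that $m_n>0$ for all large $n$.

A *record* is a triple $(c,s,N)$, where $c$ belongs to a fixed countable dense subset of $C$, $s>0$ is rational and $N$ is a positive integer. Enumerate the records once and for all, and let $B(c,s)$ denote the closed ball. A record is *alive at stage $n$* if
$$\nu_l(B(c,s))\ge1/N\quad\text{and}\quad\|c-u\|+2s\le\theta m_l\qquad\text{whenever }N\le l\le n.$$
It is *permanent* if it is alive at every stage. A record $(c',s',N')$ *refines* $(c,s,N)$ if
$$s'\le s/2,\qquad\|c'-c\|+2s'\le2s.$$

At stage $n$, select the first alive record, then the first alive record refining it, and so on until $n$ records have been selected. This is possible because every record with $N>n$ is alive. Output the center of the last one, and repeat this output until the next stage ends.

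A permanent record exists. Indeed, some $p\in\operatorname{supp}\nu$ satisfies $\|p-u\|\le m$. Choose $s$ with $m+3s<\theta m$, and $c$ with $\|c-p\|<s$. The portmanteau theorem gives $\liminf_l\nu_l(B(c,s))>0$, so $(c,s,N)$ is permanent for large $N$.

Every permanent record $(c,s,N)$ has a permanent refinement. By the portmanteau theorem, $\nu(B(c,s))\ge1/N$, so this ball contains some $p\in\operatorname{supp}\nu$. It suffices to take $s'=s/3$, $\|c'-p\|<s'$ and $N'$ large.

A record that ceases to be alive never revives. By induction on $k$, the $k$th selected record is therefore eventually a fixed permanent record $(c_k,s_k,N_k)$. The balls $B(c_k,2s_k)$ are nested, they meet $\Omega$, and their radii tend to zero. Each contains all but finitely many outputs. Hence the outputs converge to some $\bar x\in\Omega$, and
$$\|\bar x-u\|\le\|c_1-u\|+2s_1\le\theta(2+w)\rho\le\kappa\rho.$$

(2) Identify $[0,1]$, as a measure space, with the group $(\mathbb Z/2\mathbb Z)^{\mathbb N}$ under Haar measure $\mu$. Let $b_1,b_2,\dots$ list the sequences that are eventually equal to $1$. Define
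$$R_jx=\big(x-x(\cdot+b_j)\big)_+.$$
The functions $r=x-x(\cdot+b_j)$ and $r'=x'-x'(\cdot+b_j)$ change sign under translation by $b_j$. Since $|r_+-r'_+|+|r_--r'_-|=|r-r'|$, we get
$$\|R_jx-R_jx'\|=\tfrac12\|r-r'\|\le\|x-x'\|.$$
The fixed points of $R_j$ are the functions $x\ge0$ with $x(t)x(t+b_j)=0$ almost everywhere.

For each $j$ there is a coordinate at which $b_1,\dots,b_j$ all equal $1$. The corresponding $\{0,1\}$-valued coordinate function is fixed by $R_1,\dots,R_j$ and lies at distance $1/2$ from $u$.

On the other hand, $0$ is the only point fixed by all the $R_j$. To see this, let $A=\{x>0\}$ for such a point $x$. The continuous function $b\mapsto\mu(A\cap(A+b))$ vanishes on the dense set $\{b_j\}$. It therefore vanishes at $0$, which gives $\mu(A)=0$.

We choose indices $1=l_1<l_2<\cdots$ inductively. Let the $j$th family have $R_1,\dots,R_j$ in positions $l_1,\dots,l_j$ and the identity elsewhere. For this family, the hypothesis and bounded convergence provide $n_j\ge j$ with
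$$\mathbb E\min\{1,\|\hat x_{n_j}-u\|\}\le\kappa/2+1/j.$$
Take $l_{j+1}$ so large that, with probability at least $1-1/j$, the first $n_j$ steps of this run use only indices below $l_{j+1}$.

Now place $R_j$ in position $l_j$ for every $j$, and the identity elsewhere. This family agrees with the $j$th family below $l_{j+1}$, so its outputs satisfy
$$\mathbb E\min\{1,\|\hat x_{n_j}-u\|\}\le\kappa/2+2/j.$$
Its solution set is $\{0\}$, so the left side tends to $1$. Thus $\kappa\ge2$. □

We now show that Theorem 2.1 extends neither to all separable Banach spaces nor to all closed convex subsets of $L^1$ spaces, whatever method is used.

**Theorem 2.3** *Consider any one of the following settings:*

(1) *one mapping on $C=c_0$;*

(2) *two mappings on $C$, where $C$ is $\mathcal C[0,1]$, or the predual of the hyperfinite $\mathrm{II}_1$ factor, or $\ell^2$ with a suitable norm within a prescribed factor $1+\eta>1$ of the Hilbert norm;*

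(3) *one linear mapping on a certain closed bounded convex set $C\subset\ell^1$.*

*For every method on $C$, there are nonexpansive self-mappings of the stated kind with $\Omega\neq\emptyset$ such that, almost surely, the outputs do not converge weakly to a point of $\Omega$.*

*Proof* In each setting we attach mappings $S_i^\tau$ to every tree $\tau$ so that $(\tau,x)\mapsto S_i^\tau x$ is Borel and
$$\Omega_\tau\neq\emptyset\iff\tau\in\mathrm{IF}. \tag{2.4}$$

First, we show that this suffices. The outputs $\hat x_n(\tau,\omega)$ are Borel. Let $f_1,f_2,\dots$ be continuous linear functionals that separate points. The set
$$\big\{(\tau,\omega,x):x\in\Omega_\tau,\ f_l(\hat x_n(\tau,\omega))\to f_l(x)\text{ for all }l\big\}$$
is Borel, and on it $x$ is determined by $(\tau,\omega)$. By Lemma 1.4(1), its projection $D$ to the pairs $(\tau,\omega)$ is Borel. By Fubini's theorem, the trees whose section $D_\tau$ has positive measure form a Borel set. This set is contained in $\mathrm{IF}$, and the inclusion is proper by Lemma 1.4(2). Any tree in the difference has the required property.

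Next, we encode trees by Lipschitz functions. Let $Y$ be an infinite-dimensional separable Banach space. Choose unit vectors $e_j\in Y$ at mutual distances at least $1/2$, and put
$$\pi(b)=\sum_{k\ge1}8^{-k}e_{b_k},\qquad b\in\mathbb N^{\mathbb N}.$$
If $b$ and $b'$ first differ at place $k$, then $\|\pi(b)-\pi(b')\|\ge8^{-k}(\frac12-\frac27)$. Hence $\pi$ is injective, and the sets
$$K_n(\tau)=\{\pi(b):(b_1,\dots,b_n)\in\tau\}$$
are closed. With $\operatorname{dist}(y,\emptyset)=\infty$, define
$$\phi_\tau(y)=\sum_{n\ge1}2^{-n}\min\{1,\operatorname{dist}(y,K_n(\tau))\}.$$
This function is $1$-Lipschitz in $y$. It is Borel in $(\tau,y)$, because each distance is an infimum over the countably many sequences of length $n$ in $\tau$. Its zeros are exactly the points $\pi(b)$ with $b$ an infinite branch of $\tau$.

*Setting* (1). Write $c_0=Y\oplus_\infty c_0$ with $Y=c_0$, and put
$$S^\tau(y,\xi)=\big(y,(\phi_\tau(y),\xi_1,\xi_2,\dots)\big).$$
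This mapping is nonexpansive. At a fixed point, all coordinates of $\xi\in c_0$ equal $\phi_\tau(y)$. So $F(S^\tau)=\{\phi_\tau=0\}\times\{0\}$, and (2.4) holds.

*Setting* (2). Suppose the space has a norm-one projection $Q$ onto an infinite-dimensional subspace $Y$, and a vector $v\ne0$ such that
$$\|y+tv\|=\|y\|\quad\text{whenever }y\in Y,\ |t|\le\|y\|. \tag{2.5}$$
Then $S_1^\tau=Q$ and $S_2^\tau x=Qx+\phi_\tau(Qx)v$ are nonexpansive. Their common fixed points are the zeros of $\phi_\tau$, so (2.4) holds. It remains to exhibit $Q$ and $v$.

- In $\mathcal C[0,1]$, let $Qx=x$ on $[0,\frac12]$ and $(Qx)(t)=x(\frac12)(3-4t)_+$ on $[\frac12,1]$. Let $v$ have norm one and support in $[\frac34,1]$.

- Regard the predual of the factor as the real Banach space with norm $\operatorname{tr}|x|$. Take a sequence $\gamma_j$ of anticommuting self-adjoint unitaries. For real $b\in\ell^2$, the element $y=\sum b_j\gamma_j$ has trace zero and square $\|b\|_2^2\,1$. Thus its operator norm is $\|b\|_2$, and $\operatorname{tr}|y+t1|=\max\{\|b\|_2,|t|\}$. By duality, $Qx=\sum\operatorname{Re}\operatorname{tr}(x\gamma_j)\gamma_j$ has norm one. Condition (2.5) holds with $v=1$.

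- In $\ell^2$, let $Q$ be the orthogonal projection onto $e^\perp$, where $e$ is a unit vector. Use the norm $\max\{\|x\|_2,(1+\eta)\|Qx\|_2\}$ and the vector $v=\sqrt{1-(1+\eta)^{-2}}\,e$.

*Setting* (3). Index $\ell^1$ by the finite sequences $s$ of integers, and write $sj$ for $s$ followed by $j$. The set
$$C=\Big\{x\ge0:\ x_\emptyset=1,\ \sum_{j\in\mathbb Z}x_{sj}=\tfrac12x_s\text{ for all }s\Big\}$$
is closed and convex, and all its elements have norm $2$.

For $s\in\tau$, put $f(s)=s$. For $s\notin\tau$, let $k$ be least with $(s_1,\dots,s_k)\notin\tau$, and obtain $f(s)$ by replacing $s_k$ with $-|s_k|-1$. The map $f$ preserves length and commutes with taking initial segments. Hence
$$(S^\tau x)_t=\sum_{f(s)=t}x_s$$
defines a norm-one linear operator that maps $C$ into $C$. It is jointly continuous in $(\tau,x)$.

If $b$ is an infinite branch of $\tau$, the vector with value $2^{-k}$ at $(b_1,\dots,b_k)$ for $k\ge0$, and $0$ elsewhere, is a fixed point in $C$. Conversely, let $x\in C$ be fixed. Then $x_{f(s)}\ge x_s$ for all $s$. For $s\notin\tau$ the iterates $f^n(s)$ are distinct, so summability forces $x_s=0$. Moreover $x_\emptyset>0$, and whenever $x_s>0$, some $x_{sj}$ is positive. This produces an infinite branch of $\tau$, so (2.4) holds. □

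## 3 Applications

We first give an $L^1$ counterpart of the mixed problem in [1]. Recall that a set-valued operator $M$ on $X$ is *$m$-accretive* if, for each $r>0$, the resolvent $(I+rM)^{-1}$ is a nonexpansive mapping defined on all of $X$. Examples in $L^1$ come from scalar conservation laws [8] and semilinear elliptic equations [9]. For $E=\mathbb R$, $\psi\in X$ and $B:X\to X$, the *obstacle problem* has the solution set
$$OP(B,\psi)=\{x\in X:x\ge\psi,\ Bx\ge0,\ (x-\psi)Bx=0\text{ a.e.}\}.$$

**Theorem 3.1** *Let $X=L^1(\mu)$ be separable. For each $i\ge1$, let $M_i$ be $m$-accretive, let $\psi_i\in X$, and let $T_i,A_i,B_i:X\to X$. Suppose that $T_i$, $I-r_iA_i$ and $I-s_iB_i$ are nonexpansive for some $r_i,s_i>0$, and that*
$$\Omega:=\bigcap_{i\ge1}\Big(F(T_i)\cap(A_i+M_i)^{-1}(0)\cap OP(B_i,\psi_i)\Big)\neq\emptyset.$$
*Apply* (2.1), *under conditions* (a)–(c), *to any enumeration of the mappings*
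$$T_i,\qquad(I+r_iM_i)^{-1}(I-r_iA_i),\qquad x\mapsto\max\{\psi_i,x-s_iB_ix\}.$$
*Then $\{x_n\}$ converges in norm almost surely to a point of $\Omega$.*

*Proof* All the listed mappings are nonexpansive. The second fixes $x$ exactly when $x-r_iA_ix\in x+r_iM_ix$, that is, when $0\in A_ix+M_ix$. The third fixes $x$ exactly when $\min\{x-\psi_i,s_iB_ix\}=0$, that is, when $x\in OP(B_i,\psi_i)$. Theorem 2.1 applies with $C=X$. □

Next, we count evaluations in finite dimensions. For one nonexpansive self-mapping of the cube, a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$ suffices to reach residual $\varepsilon$, both in $\ell^\infty_d$ [19] and in $\ell^1_d$ [20]; see also [21]. A second constraint separates these two norms.

**Theorem 3.2**

(1) *Let $S_1,\dots,S_m$ be quasi-nonexpansive self-mappings of a product of closed intervals in $\ell^1_d$. Suppose they have a common fixed point within distance $R>0$ of the initial point $x_1$. Let $\varepsilon>0$. Stop at $x_n$ if $\max_i\|x_n-S_ix_n\|\le\varepsilon$. Otherwise take the first $i$ that violates this bound and move to*
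$$x_{n+1}=\alpha_nS_ix_n+(1-\alpha_n)x_n,$$
*where all coordinates of all $\alpha_n$ are independent and uniform on $\{\frac14,\frac34\}$. With probability at least $1/2$, the iteration stops after at most $2048\,dR^2/\varepsilon^2$ moves.*

(2) *Let $d,l\ge2$ and $N\ge0$ be integers. For every method on $\ell^\infty_d$, there are two nonexpansive self-mappings with a common fixed point in the unit ball and the following property. The output formed after $N$ evaluations has both residuals below $1/(2l)$ with probability at most $(N+1)\,l^{1-d}$.*

*Proof* (1) Let $z$ be the given common fixed point, and put $V_n=\|x_n-z\|$. Keep the sequence constant after it stops. At a move, apply Lemma 1.2 with $a=1/2$, $v=S_ix_n$, $y=x_n$ and independent fair signs $\sigma(1),\dots,\sigma(d)$. This gives
$$V_n-V_{n+1}\ge\tfrac14\big(2\|g\|-Z\big),\qquad Z=\sum_{t=1}^d\sigma(t)h(t).$$
So $\{V_n\}$ is a supermartingale.

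For real scalars, $|h|+2g=|v-y|$. Given the past, $Z$ is symmetric and has second moment at least $\|h\|^2/d$. Restricting to the event $Z\le0$, we find at each move that
$$\mathbb E\big((V_n-V_{n+1})_+^2\mid x_1,\dots,x_n\big)\ge\frac{4\|g\|^2+\|h\|^2/d}{32}\ge\frac{(2\|g\|+\|h\|)^2}{64d}\ge\frac{\varepsilon^2}{64d}.$$
Apply Lemma 1.1 with $L=4R$. The probability that $V_n$ ever exceeds $4R$ is at most $1/4$. The expected number of moves made while $V_n\le4R$ is at most $512\,dR^2/\varepsilon^2$. Markov's inequality gives the assertion.

(2) Divide $[-1,1]^{d-1}$ into $l^{d-1}$ cubes of side $2/l$. For the center $p$ of any of them, put
$$S_1(y,t)=(y,0),\qquad S_2(y,t)=\big(y,\min\{1/l,\|y-p\|_\infty\}\big).$$
Both mappings are nonexpansive and fix $(p,0)$. If both residuals at $(y,t)$ are below $1/(2l)$, then $y$ lies in the interior of the cube centered at $p$.

Fix the seed, and run the method with $(y,t)\mapsto(y,1/l)$ in place of $S_2$. The $y$-components of the $N$ queries and the output meet the interiors of at most $N+1$ cubes. For every other center $p$, the run is unchanged and the output fails. Averaging over $p$ and the seed proves the claim. □

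Since $\ell^1_2$ is isometric to $\ell^\infty_2$, part (2) with $d=2$ also shows that the dependence on $\varepsilon$ in part (1) cannot be made logarithmic by any method.
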